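# Learning Monotone Juntas Without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner whose attributes are flipped independently, each at its own rate, has to be told these rates. For monotone concepts, the answer is different for exact and for approximate learning.

For exact learning, bounds on the rates suffice. Every monotone concept that depends on $d$ out of $n$ variables can be recovered from $\mathrm{poly}(\log(n/\delta),2^d,\gamma_a^{-d},\gamma_b^{-1})$ uniformly distributed examples, in time polynomial in this number and in $n$. Here $\delta$ is the failure probability, and $\gamma_a,\gamma_b$ separate the unknown attribute and classification noise rates from $1/2$. The algorithm never estimates a rate. It obtains each entry of the truth table as the sign of the value of a zero-sum game. The method extends to unknown product distributions and, at a higher running time, to arbitrary smoothed distributions.

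For approximate learning, the rates matter. If they are known, all monotone concepts on $n$ variables can be learned to constant error from $2^{O(\sqrt n\log n)}$ uniformly distributed examples. We prove that $2^{\Omega(n^{5/7})}$ examples are necessary if they are unknown, even if the learner is given two candidates for the noise distribution.

**Keywords:** monotone Boolean functions, juntas, attribute noise, unknown noise rates, zero-sum games, sample complexity

## 1 Introduction

Arpe [1] showed that monotone concepts with few relevant variables, called monotone *juntas*, can be learned efficiently when every attribute $x_i$ is flipped with some probability $p_i$ and the label is flipped with some probability $\eta$ (see also Arpe and Reischuk [2]). His algorithm has two phases, which require different knowledge. The first finds the relevant variables and only needs bounds on the rates. The second builds the truth table by dividing each empirical Fourier coefficient by $(1-2\eta)\prod_{i\in I}(1-2p_i)$, and so it needs the rates themselves. Can the second phase also work from bounds alone? We call such a learner *blind*.

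It is not clear in advance that the data even determine the target. Uniformly distributed attributes stay uniform under noise, so unlabeled data reveal nothing about the rates. Parseval's equation provides one constraint, but there are $d+1$ unknown rates.

Earlier work shows both sides of this difficulty. Goldman and Sloan [9] learn monomials when all attributes share one unknown rate. They also prove that unequal unknown rates make distribution-free learning impossible unless the rates are very small. For the uniform distribution, Bshouty, Jackson, and Tamon [5] developed the correction of Fourier coefficients that is used in [1]. Miyata, Tarui, and Tomita [13] learn $\mathrm{AC}^0$ under a single unknown rate, and Jackson [11] weakly learns threshold functions under unknown attribute noise. Cheraghchi et al. [7] allow unequal unknown rates and output a list of hypotheses for sparse conjunctions. None of these results identifies an arbitrary monotone junta under unequal unknown rates.

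Our first result is a blind algorithm that does so. If $1-2p_i\ge\gamma_a$ and $1-2\eta\ge\gamma_b$, it learns every monotone $d$-junta exactly from $\mathrm{poly}(\log(n/\delta),2^d,\gamma_a^{-d},\gamma_b^{-1})$ examples. Its sample and time bounds have the same form as those obtained in [1] with known rates. The exponential dependence on $d$ is necessary even in that easier setting.

The idea is to let two opponents choose the noise correction. To determine $f(z)$, we give the attributes that are true in $z$ to one player and the remaining attributes to the other. If $f(z)$ is true, the first player's attributes certify this. Choosing the right correction on them guarantees her a positive payoff, however wrong the correction on the other attributes may be. If $f(z)$ is false, the second player has the same advantage. The learner does not know the right correction, but linear programming tells it who wins.

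The same games handle every unknown product distribution with marginals in $[\gamma_c,1-\gamma_c]$, at a cost polynomial in $(\gamma_a\gamma_c)^{-d}$. For comparison, Theorem 5.5 of [1] uses all marginals and rates, requires $\gamma_c\ge0.2764$, and costs $2^{O(d^2)}$. We can also admit arbitrary correlations between the attributes, provided that their distribution has been smoothed at a rate exceeding the noise bound.

Our second result shows that blindness does have a price. Bshouty and Tamon [6] learn all monotone concepts to constant error from $2^{\tilde O(\sqrt n)}$ examples, which is essentially optimal (see Blum, Burch, and Langford [4] and Black [3]). Their bound survives attribute noise of known constant rates. We prove that a blind learner needs $2^{\Omega(n^{5/7})}$ examples. Thus withholding one bit of information about the noise increases the sample complexity superpolynomially. An exponential lower bound is known under heavy adversarial contamination (Klivans et al. [12]), whereas our noise consists only of independent bit flips.

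The lower bound has two ingredients. A Fourier integral yields two different monotone *probabilistic* concepts that look alike under different noise rates. A weighted form of Talagrand's random DNFs [16] then turns them into Boolean concepts.

Section 2 fixes the model, and Section 3 reviews the case of known rates. Section 4 presents the blind algorithm, which Section 5 extends to non-uniform distributions. Section 6 proves the lower bound.

## 2 Preliminaries

A *concept* is a function $f:\{-1,+1\}^n\to\{-1,+1\}$, where $+1$ means true. It is *monotone* if $x\le x'$ implies $f(x)\le f(x')$, and *unate* if it becomes monotone after negating some variables. We write $\mathrm{rel}(f)\subseteq[n]$ for the set of indices on which $f$ depends. If $|\mathrm{rel}(f)|\le d$, then $f$ is a *$d$-junta*. For $R\supseteq\mathrm{rel}(f)$, we also regard $f$ as a function on $\{-1,+1\}^R$.

For uniform $x$, let $\hat f(I)=\mathbb E[f(x)\prod_{i\in I}x_i]$ and $\mathrm{dist}(f,g)=\mathbb P[f(x)\ne g(x)]$. We set $\operatorname{sgn}(0)=+1$. *Statistical distance* means total variation distance.

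A *noisy example* $(u,y)$ of $f$ is generated as follows. A vector $x$ is drawn from an attribute distribution $D$, which is uniform outside Section 5. The vector $u$ is obtained by negating each $x_i$ with probability $p_i$, and $y$ is obtained by negating $f(x)$ with probability $\eta$. All these choices are independent. We denote the attribute noise distribution by $P$ and put $\rho_i=1-2p_i$.

**Definition 2.1 (blind learning)** Let $\gamma_a,\gamma_b\in(0,1]$. The noise is *$(\gamma_a,\gamma_b)$-bounded* if $\rho_i\ge\gamma_a$ for all $i$ and $1-2\eta\ge\gamma_b$. A *blind* learner receives these bounds but not the rates, and it has to succeed under all such noise.

Unlike [1], we require all rates to be below $1/2$. Some such convention is necessary, since $(f,\eta)$ and $(-f,1-\eta)$ generate the same data. Input parameters are rational, and we suppress the polynomial dependence of running times on their bit lengths. Learning is *exact* if the hypothesis $h$ equals $f$, and it has *error* $\varepsilon$ if $\mathrm{dist}(f,h)\le\varepsilon$. The *confidence* is the probability of success.

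The noise operator $T_P$ averages a function over the attribute flips. In a multilinear polynomial, it replaces each $x_i$ by $\rho_ix_i$. If $x$ is uniform, then so is $u$, and

$$\mathbb E[y\mid u]=(1-2\eta)\,T_Pf(u). \tag{1}$$

We use Hoeffding's bound [10] in the following form. The average of $m$ independent random variables with values in $[-K,K]$ deviates from its expectation by $\tau$ or more with probability at most $2\exp(-m\tau^2/(2K^2))$.

## 3 Monotone Concepts—The Case of Known Rates

We record two benchmarks. The first is obtained by combining [5] and [6].

**Proposition 3.1** *Fix $\varepsilon,\gamma_a,\gamma_b>0$. If the rates are known, monotone concepts can be learned with error $\varepsilon$ and confidence $2/3$ from $2^{O(\sqrt n\log n)}$ examples.*

*Proof.* Every monotone $f$ satisfies $\sum_{|I|>r}\hat f(I)^2\le\varepsilon/2$ for some $r=O(\sqrt n/\varepsilon)$ independent of $f$ [6]. By (1),
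$$\mathbb E\Big[y\prod_{i\in I}u_i\Big]=(1-2\eta)\,\hat f(I)\prod_{i\in I}\rho_i .$$
Hence $n^{O(r)}$ examples suffice to estimate all coefficients with $|I|\le r$ to total squared error $\varepsilon/2$. The resulting polynomial has squared $L^2$-distance at most $\varepsilon$ from $f$, so its sign has error at most $\varepsilon$. □

The second is an instance of the noisy distance method of [5].

**Proposition 3.2** *Let $2\le d\le n$ with $d$ even. Exact learning of monotone $d$-juntas with confidence $2/3$ requires at least $\frac13\gamma_b^{-1}(2/\gamma_a)^{d/2}$ examples, even if it is known that $\rho_i=\gamma_a$ for all $i$ and $1-2\eta=\gamma_b$.*

*Proof.* The function $g(x)=\prod_{j=1}^{d/2}(x_{2j-1}-x_{2j})/2$ vanishes unless $x_1+\dots+x_d=0$. Let $f_\pm=\pm g$ where $g\neq0$, and let $f_\pm=\operatorname{sgn}(x_1+\dots+x_d)$ elsewhere. Both concepts are monotone, and $f_+-f_-=2g$. By (1), their example distributions have statistical distance $\gamma_b\,\mathbb E|T_Pg|=\gamma_b(\gamma_a/2)^{d/2}$. The distance between samples of size $m$ is at most $m$ times as large, and it has to reach $1/3$. □

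## 4 Monotone Juntas—The Case of Unknown Rates

### 4.1 The Correction Game

**Definition 4.1** Let $R\subseteq[n]$, $B>0$, $G:\{-B,B\}^R\to\mathbb R$, and $z\in\{-1,+1\}^R$. In the *correction game at $z$*, player Max chooses $t_i\in\{-B,B\}$ for all $i$ with $z_i=+1$. Simultaneously, player Min chooses $t_i\in\{-B,B\}$ for all $i$ with $z_i=-1$. Then Min pays $G(t)$ to Max. We denote the value of this game in mixed strategies by $\mathrm{val}_z(G)$.

The payoff matrix has $2^{|R|}$ entries, and its value can be computed by linear programming in time polynomial in its size. Changing every entry by less than $\tau$ changes the value by less than $\tau$.

**Lemma 4.2** *Let $G:\mathbb R^R\to\mathbb R$ be multilinear, $b\in\{-1,+1\}$, and $S=\{i\in R\mid z_i=b\}$. Suppose that there are numbers $t_i^*\in[-B,B]$, $i\in S$, such that $b\,G(t)\ge c$ for all $t\in[-B,B]^R$ that agree with $t^*$ on $S$. Then $b\cdot\mathrm{val}_z(G)\ge c$.*

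*Proof.* The player who controls $S$ chooses the $t_i\in\{-B,B\}$ independently with means $t_i^*$. By multilinearity, the expected payoff against any pure strategy $t'$ of the opponent is $G(t^*,t')$. □

We apply this to a payoff function that can be estimated from the examples:

$$G_R(t)=\mathbb E\Big[y\prod_{i\in R}(1+t_iu_i)\Big]. \tag{2}$$

**Theorem 4.3** *Let $f$ be monotone, $R\supseteq\mathrm{rel}(f)$, and $B=1/\gamma_a$. Under any $(\gamma_a,\gamma_b)$-bounded noise,*
$$f(z)\cdot\mathrm{val}_z(G_R)\ \ge\ \gamma_b\qquad\text{for all }z\in\{-1,+1\}^R .$$

*Proof.* Conditioning on $x$ gives
$$G_R(t)=(1-2\eta)\,\mathbb E\Big[f(x)\prod_{i\in R}(1+t_i\rho_ix_i)\Big].$$
Let $S=\{i\in R\mid z_i=f(z)\}$, and put $t_i^*=z_i/\rho_i\in[-B,B]$ for $i\in S$. Let $t$ agree with $t^*$ on $S$. For $i\in S$, the $i$-th factor is $1+z_ix_i$. The product therefore vanishes unless $x$ agrees with $z$ on $S$, and in that case monotonicity implies $f(x)=f(z)$. Hence

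$$f(z)\,G_R(t)=(1-2\eta)\,\mathbb E\Big[\prod_{i\in R}(1+t_i\rho_ix_i)\Big]. \tag{3}$$

The last expectation equals $1$ because $x$ is uniform. Lemma 4.2 with $b=f(z)$ completes the proof. □

Since $G_R$ depends only on the distribution of $(u,y)$, we obtain a uniqueness statement.

**Corollary 4.4** *Let $f,g$ be monotone concepts, and let $P,P'$ be product noise distributions with all rates below $1/2$. If $cT_Pf=c'T_{P'}g$ for some $c,c'\in(0,1]$, then $f=g$.*

*Proof.* Regard $c$ and $c'$ as the factors $1-2\eta$ in (1). Apply Theorem 4.3 with $R=[n]$ and with bounds that are valid in both settings. □

Identification under unknown noise by splitting the coordinates into two groups also occurs in the deconvolution theory of Gassiat, Le Corff, and Lehéricy [8], with different hypotheses and a different argument.

### 4.2 Two-Phase Blind Learning

The algorithm is shown in Fig. 1. Its first phase is the Fourier method of Mossel, O'Donnell, and Servedio [14], in the noise-tolerant form of [1].

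> **Algorithm `Blind-Learn`**, with input $n,d,\delta,\gamma_a,\gamma_b$
>
> 1. Put $\tau=\gamma_a\gamma_b2^{-d}$. Draw $\lceil2\tau^{-2}\ln(4n/\delta)\rceil$ examples, and let $\beta_i$ be the average of $yu_i$.
> 2. Put $R=\{i\mid|\beta_i|\ge\tau\}$ and $s_i=\operatorname{sgn}\beta_i$. Abort if $|R|>d$.
> 3. Put $B=1/\gamma_a$. Draw $\lceil2(1+B)^{2d}\gamma_b^{-2}\ln(2^{d+2}/\delta)\rceil$ new examples. For $t\in\{-B,B\}^R$, let $\tilde G(t)$ be the average of $y\prod_{i\in R}(1+t_is_iu_i)$.
> 4. Output the truth table on $R$ of $h(x)=\operatorname{sgn}\mathrm{val}_{(s_ix_i)_{i\in R}}(\tilde G)$.

Figure 1: Exact learning of unate juntas from bounds on the noise rates.

**Theorem 4.5** *Under any $(\gamma_a,\gamma_b)$-bounded noise, `Blind-Learn` exactly learns every unate, and in particular every monotone, $d$-junta with confidence $1-\delta$. It uses*
$$O\Big(4^d(\gamma_a\gamma_b)^{-2}\log\frac{2n}{\delta}+(2/\gamma_a)^{2d}\gamma_b^{-2}\Big(d+\log\frac1\delta\Big)\Big)$$
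*examples and time $\mathrm{poly}(n,2^d,\gamma_a^{-d},\gamma_b^{-1},\log(1/\delta))$.*

*Proof.* We have $\mathbb E[yu_i]=(1-2\eta)\rho_i\,\mathbb E[\Delta_if]$, where $\Delta_if=(f_{x_i=+1}-f_{x_i=-1})/2$. If $i\notin\mathrm{rel}(f)$, this is zero. Otherwise $\Delta_if$ does not change sign, and it is nonzero with probability at least $2^{1-d}$. Thus $|\mathbb E[yu_i]|\ge2\tau$, and the sign of $\mathbb E[yu_i]$ tells whether $f$ increases or decreases in $x_i$.

With probability at least $1-\delta/2$, every $\beta_i$ has error less than $\tau$. In this case $R=\mathrm{rel}(f)$, and multiplying the attributes in $R$ by the signs $s_i$ produces noisy examples of a monotone concept.

The variables averaged in step 3 are bounded by $(1+B)^d$. With probability at least $1-\delta/2$, each of the at most $2^d$ entries of $\tilde G$ therefore has error less than $\gamma_b$. By Theorem 4.3, all values in step 4 then have the correct sign. This step solves at most $2^d$ games with at most $2^d$ entries each, which gives the time bound. □

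## 5 Attribute Distributions Other Than Uniform

We first consider product distributions. To center the attributes without knowing their means, we subtract an independent example.

**Theorem 5.1** *Let $D$ be an unknown product distribution with $\mathbb P[x_i=+1]\in[\gamma_c,1-\gamma_c]$ for all $i$, where $\gamma_c>0$ is given. Unate $d$-juntas can be learned blindly and exactly with confidence $1-\delta$ from $\mathrm{poly}(\log(n/\delta),(\gamma_a\gamma_c)^{-d},\gamma_b^{-1})$ examples, in time polynomial in this bound and in $n$.*

*Proof.* Let $\mu_i=\mathbb E[x_i]$. From two independent examples $(u,y)$ and $(u',y')$, form $(v,y)$ with $v=u-u'$. Given the clean vector $x$ behind $u$, the variables $y,v_1,\dots,v_n$ are independent, and $\mathbb E[v_i\mid x]=\rho_i(x_i-\mu_i)$. We run `Blind-Learn` with $v$ in place of $u$ and with adjusted parameters.

For the first phase,
$$\mathbb E[yv_i]=(1-2\eta)\rho_i(1-\mu_i^2)\,\mathbb E[\Delta_if].$$
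Here $1-\mu_i^2\ge2\gamma_c$, and $|\mathbb E[\Delta_if]|\ge\gamma_c^{d-1}$ for relevant $i$. So the threshold $\tau=\gamma_a\gamma_b\gamma_c^d$ works. We may now assume that $f$ is monotone and that $R=\mathrm{rel}(f)$.

For the second phase, let $B=1/(2\gamma_a\gamma_c)$ and
$$G(t)=\mathbb E\Big[y\prod_{i\in R}(1+t_iv_i)\Big]=(1-2\eta)\,\mathbb E\Big[f(x)\prod_{i\in R}\big(1+t_i\rho_i(x_i-\mu_i)\big)\Big].$$
For the indices with $z_i=f(z)$, choose $t_i^*=z_i/(\rho_i(1+z_i\mu_i))\in[-B,B]$. The corresponding factors become $(1+z_ix_i)/(1+z_i\mu_i)$, so we can again replace $f(x)$ by $f(z)$. All factors are independent and have mean $1$. Lemma 4.2 thus gives $f(z)\,\mathrm{val}_z(G)\ge\gamma_b$.

The variables averaged in the two phases are bounded by $2$ and by $(1+2B)^d$. Since $\gamma_c\le1/2$, Hoeffding's bound gives the stated sample size. □

Independence of the attributes can be dropped as well. For $0<\theta\le1/2$, call $D$ *$\theta$-smoothed* if $x\sim D$ arises from an arbitrarily distributed vector $x^0$ by negating each coordinate independently with probability $\theta$. The label is computed from $x$, and the noise is applied afterwards.

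**Theorem 5.2** *Let $D$ be an unknown $\theta$-smoothed distribution, where $\theta$ is given and $\kappa=1-(1-2\theta)/\gamma_a>0$. Monotone $d$-juntas can be learned blindly and exactly with confidence $1-\delta$ from $m=\mathrm{poly}(\log(n/\delta),2^d,(\gamma_a\kappa)^{-d},\gamma_b^{-1})$ examples, in time $n^{2d}\,\mathrm{poly}(n,m)$.*

*Proof.* Use the payoffs (2) with $B=1/\gamma_a$. Equation (3) was derived without any assumption on $D$. For $t\in[-B,B]^R$, the expectation on its right-hand side is
$$\mathbb E\Big[\prod_{i\in R}\big(1+t_i\rho_i(1-2\theta)x_i^0\big)\Big]\ \ge\ \kappa^{|R|}.$$
Hence $f(z)\,\mathrm{val}_z(G_R)\ge\gamma_b\kappa^{2d}$ whenever $R\supseteq\mathrm{rel}(f)$ and $|R|\le2d$.

For all $R$ of size at most $2d$, compute empirical payoffs $\tilde G_R$. There are at most $(2n+1)^{2d}$ entries in total. With the stated sample size, all of them have error less than $\gamma_b\kappa^{2d}$ with probability at least $1-\delta$. Assume this, and put $h_R(x)=\operatorname{sgn}\mathrm{val}_{x|_R}(\tilde G_R)$. Then $h_R=f$ whenever $R\supseteq\mathrm{rel}(f)$.

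Output $h_R$ for any set $R$ with $|R|\le d$ such that $h_{R\cup R'}=h_R$ for all $R'$ with $|R'|\le d$. The set $\mathrm{rel}(f)$ passes this test, and every set that passes satisfies $h_R=h_{R\cup\mathrm{rel}(f)}=f$. □

The condition $\kappa>0$ says that the bound on the attribute noise rates is below $\theta$. For $\theta<1/2$, this is optimal up to a factor of two, by the construction of Goldman and Sloan [9] in the form used in [7]. Indeed, let $x_1^0=x_2^0$ be a uniform bit, $f=x_1$, $p_1=2\theta(1-\theta)$, and $p_2=\eta=0$. Given $y$, the bits $u_1,u_2$ are independent and identically distributed. The same data therefore arise from $f=x_2$ with the rates exchanged.

## 6 Approximate Learning—A Lower Bound

Theorem 4.5 with $d=n$ learns all monotone concepts blindly from $2^{O(n)}$ examples. We now show that the bound of Proposition 3.1 cannot be reached by a blind learner.

**Theorem 6.1** *For every $p\in(0,1/2)$ there is a $c>0$ such that the following holds for all sufficiently large $n$. There are product noise distributions $P_1,P_2$ with rates in $\{0,p\}$ such that no algorithm using at most $2^{cn^{5/7}}$ examples learns all monotone $n$-variate concepts with error $p/4$ and confidence $2/3$ under both $P_1$ and $P_2$. This holds for uniformly distributed attributes, without classification noise, and for arbitrary hypotheses.*

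Let $N=\lfloor n/3\rfloor$ and $\rho=1-2p$. We use three blocks $x,x',w\in\{-1,+1\}^N$, with coordinate sums $X,X',W$. Any remaining attributes are irrelevant. The distribution $P_1$ has rate $p$ on $x$, the distribution $P_2$ has rate $p$ on $x'$, and all other rates are zero. Let $\sigma$ exchange $x$ and $x'$. We prepare the proof in two steps.

### 6.1 Probabilistic Concepts That Look Alike

A *probabilistic concept* is a function $q$ with values in $[0,1]$. It assigns the label $+1$ with probability $q$, independently in each example.

For $A\ge4$ and $a,b\in\mathbb R$, define
$$M_{a,b}(\xi)=\frac{\exp\big(-A^2\xi^2+\mathrm ia\arctan\xi+\mathrm ib\arctan(\rho\xi)\big)}{1+A^2\xi^2},$$
$$\varphi_{a,b}(s)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\xi s}M_{a,b}(\xi)\,d\xi,\qquad Q_{a,b}(s)=\int_{-\infty}^s\varphi_{a,b}(t)\,dt .$$
The function $M_{a,b}$ is a Schwartz function with $M_{a,b}(0)=1$ and $M_{a,b}(-\xi)=\overline{M_{a,b}(\xi)}$. Thus $\varphi_{a,b}$ is a real Schwartz function of integral $1$. The arctangents are chosen to make the following symmetry exact.

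**Lemma 6.2** *For every $s$, the operator $T_{P_1}$ maps the function $(x,x')\mapsto Q_{X,X'}(s)$ to a $\sigma$-invariant function. If $A\le N$, then $|Q_{X,X'}(s)|=O(N)$ uniformly in $x,x',s$.*

*Proof.* For $x_j=\pm1$, we have $e^{\mathrm ix_j\arctan\xi}=(1+\mathrm i\xi x_j)/\sqrt{1+\xi^2}$. Hence
$$M_{X,X'}(\xi)=C(\xi)\prod_{j=1}^N(1+\mathrm i\xi x_j)(1+\mathrm i\rho\xi x'_j),$$
where $C(\xi)$ does not depend on $x,x'$. The operator $T_{P_1}$ replaces $x_j$ by $\rho x_j$, which makes the product symmetric. As a finite average, it commutes with both integrations.

For the second claim, we have $|M_{X,X'}(\xi)|\le e^{-A^2\xi^2}$ and $|M'_{X,X'}(\xi)|\le(2N+4A^2|\xi|)e^{-A^2\xi^2}$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|\varphi_{X,X'}\|_1^2\le\pi\int(1+s^2)\varphi_{X,X'}(s)^2\,ds=\frac12\int\big(|M_{X,X'}|^2+|M'_{X,X'}|^2\big)\,d\xi=O(N^2).\qquad\square$$

We next show that $\varphi_{a,b}$ is a probability density with exponential tails if $a$ and $b$ are not too large.

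**Lemma 6.3** *There are absolute constants $\varepsilon_0,c_1,c_2>0$ such that, for $|a|,|b|\le\varepsilon_0A^3$ and all $s$,*
$$c_1e^{-|r|}\le A\,\varphi_{a,b}(s)\le c_2e^{-|r|},\qquad\text{where }r=\frac{s+a+\rho b}{A}.$$

*Proof.* Let $\psi(z)=\arctan z-z$ and $\Theta(\zeta)=a\psi(\zeta/A)+b\psi(\rho\zeta/A)$. The function $\Lambda(r)=\frac12e^{-|r|}$ has Fourier transform $1/(1+\zeta^2)$. Substituting $\zeta=A\xi$ therefore yields
$$A\,\varphi_{a,b}(s)=(\Lambda*g)(r),\qquad g(r)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\zeta r-\zeta^2+\mathrm i\Theta(\zeta)}\,d\zeta .$$
Let $g_0$ be the Gaussian density obtained by setting $\Theta=0$. We bound $g-g_0$.

On the strip $|\operatorname{Im}z|\le1/2$, the function $\psi$ is holomorphic, and $|\psi'(z)|=|z|^2/|1+z^2|\le2|z|^2$. Moreover, $\psi(0)=0$ and $\psi$ is real on $\mathbb R$. Integrating from $0$ to $z$, and from $\operatorname{Re}z$ to $z$, gives
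$$|\psi(z)|\le|z|^3,\qquad|\operatorname{Im}\psi(z)|\le2|z|^2|\operatorname{Im}z| .$$
For $|\operatorname{Im}\zeta|\le2$, it follows that $|\Theta(\zeta)|\le2\varepsilon_0|\zeta|^3$ and $|\operatorname{Im}\Theta(\zeta)|\le8\varepsilon_0|\zeta|^2$. On this strip we also have $|e^{-\zeta^2}|\le e^{8-|\zeta|^2}$. Using $|e^{\mathrm i\Theta}-1|\le|\Theta|e^{|\operatorname{Im}\Theta|}$ and assuming $\varepsilon_0\le1/16$, we obtain
$$\big|e^{-\zeta^2}(e^{\mathrm i\Theta(\zeta)}-1)\big|\le2e^8\varepsilon_0|\zeta|^3e^{-|\zeta|^2/2}.$$
We may thus move the contour in the integral for $g-g_0$ to $\operatorname{Im}\zeta=2\operatorname{sgn}r$, where $|e^{\mathrm i\zeta r}|=e^{-2|r|}$. This shows that
$$|g(r)-g_0(r)|\le C_0\varepsilon_0e^{-2|r|}$$
for an absolute constant $C_0$. Since $e^{-|t|}\le\Lambda(r-t)/\Lambda(r)\le e^{|t|}$, we conclude that
$$\int g_0(t)e^{-|t|}dt-2C_0\varepsilon_0\ \le\ \frac{(\Lambda*g)(r)}{\Lambda(r)}\ \le\ \int g_0(t)e^{|t|}dt+2C_0\varepsilon_0 .$$
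The left-hand side is positive if $\varepsilon_0$ is small enough. □

**Corollary 6.4** *Let $|a|,|b|\le\varepsilon_0A^3$, let $r$ be as above, and put $c_3=c_1/c_2$. Then for all $s$:*

*(a) $0<Q_{a,b}(s)<1$ and $|Q_{a,b}(s)-\mathbf 1[r\ge0]|\le c_2e^{-|r|}$.*

*(b) $\dfrac{d}{ds}\ln\dfrac{Q_{a,b}(s)}{1-Q_{a,b}(s)}\ge\dfrac{c_3}{A}$.*

*(c) $Q_{a+2,b}(s)\ge Q_{a,b}(s)$ and $Q_{a,b+2}(s)\ge Q_{a,b}(s)$.*

*Proof.* Part (a) follows by integrating Lemma 6.3 over a tail. The derivative in (b) is $\varphi_{a,b}/(Q_{a,b}(1-Q_{a,b}))$. Its numerator is at least $c_1e^{-|r|}/A$, and by (a) its denominator is at most $c_2e^{-|r|}$.

For (c), use
$$e^{2\mathrm i\arctan(\rho\xi)}-1=\frac{2\mathrm i\rho\xi}{1-\mathrm i\rho\xi}=2\mathrm i\rho\xi\int_0^\infty e^{-t}e^{\mathrm i\rho\xi t}\,dt .$$
Fourier inversion and integration in $s$ give
$$Q_{a,b+2}(s)-Q_{a,b}(s)=2\rho\int_0^\infty e^{-t}\varphi_{a,b}(s+\rho t)\,dt>0 .$$
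The same calculation with $1$ in place of $\rho$ handles $a$. □

### 6.2 From Probabilistic to Boolean Concepts

The next lemma imitates random labels by a fixed monotone concept, drawing the randomness from the block $w$. Random terms combined with a birthday argument are a standard tool for monotone concepts [3, 4, 16]. We attach exponential weights to the terms in order to realize prescribed label probabilities exactly. Let $w^+$ and $w^-$ be the sets of positions at which $w$ is $+1$ and $-1$, respectively.

**Lemma 6.5** *Let $1\le k\le N/8$ be an integer. Let $q(v,w)$ be a probabilistic concept on $\{-1,+1\}^{2N}\times\{-1,+1\}^N$ that depends on $w$ only through $j=|w^+|$. Assume that $q=0$ for $j<N/4$, that $q=1$ for $j>3N/4$, and that $q=e^{\ell}/(1+e^{\ell})$ in between, where $\ell(v,j)$ is nondecreasing in $v$ and*
$$\ell(v,j+1)-\ell(v,j)\ge16k/N$$
*whenever both terms are defined. Then there is a random monotone concept $f$ with the following properties.*

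*(a) $\mathbb P[f(v,w)=+1]=q(v,w)$ for all $v,w$.*

*(b) A sample of $m$ independent uniform points labeled by a single draw of $f$ is within statistical distance $4m^22^{-k}$ of such a sample labeled by $q$.*

*Proof.* For all $k$-sets $T\subseteq[N]$, draw independent exponential variables $E_T^+$ and $E_T^-$ of mean $1$. For $N/4\le j\le3N/4$, put
$$E^\pm(w)=\min_{T\subseteq w^\pm}E_T^\pm,\qquad\lambda(j)=\ln\binom jk-\ln\binom{N-j}k,$$
$$f(v,w)=\operatorname{sgn}\big(\ln E^-(w)-\ln E^+(w)+\ell(v,j)-\lambda(j)\big).$$
Let $f=-1$ for smaller $j$ and $f=+1$ for larger $j$.

As $w$ increases, $E^-(w)$ cannot decrease and $E^+(w)$ cannot increase. Furthermore,
$$\lambda(j+1)-\lambda(j)=\ln\frac{j+1}{j+1-k}+\ln\frac{N-j}{N-j-k}\le\frac{k}{N/8}+\frac{k}{N/8}=\frac{16k}N .$$
Thus $\ell-\lambda$ is nondecreasing in both $v$ and $j$, and $f$ is monotone.

The variables $Z^+=\binom jkE^+(w)$ and $Z^-=\binom{N-j}kE^-(w)$ are independent exponentials of mean $1$. We have $f(v,w)=+1$ exactly if $Z^+/Z^-\le e^\ell$. This event has probability $e^\ell/(1+e^\ell)$, which proves (a).

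For (b), fix the sample points, and denote their $w$-blocks by $w_1,\dots,w_m$. Points outside the middle range have deterministic labels. For a point $l$ in the middle range, call a $k$-set $T\subseteq w_l^+$ *shared* if $T\subseteq w_{l'}^+$ for some $l'\ne l$. Define shared subsets of $w_l^-$ in the same way. Now compute a second label for point $l$, replacing the variables of its shared sets by fresh copies that are used for this point only. The second labels depend on disjoint families of variables. They are therefore independent, and by (a) they are distributed according to $q$.

The two labels of point $l$ agree unless one of the four minima involved is attained at a shared set. For each minimum, the probability of this is the fraction of shared sets, by symmetry. A fixed $k$-set lies in $w_{l'}^+$, or in $w_{l'}^-$, with probability $2^{-k}$ each. Averaged over the sample points, each fraction is thus at most $m2^{-k}$. A union bound proves (b). □

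### 6.3 Proof of the Lower Bound

*Proof of Theorem 6.1.* For a constant $\alpha>0$, let
$$H_1=\operatorname{sgn}(X+\rho X'+\alpha W),\qquad H_2=H_1\circ\sigma .$$
By Sheppard's formula (see [15]), centered jointly Gaussian variables with correlation $\cos\vartheta$ differ in sign with probability $\vartheta/\pi$. The central limit theorem therefore gives
$$\mathrm{dist}(H_1,H_2)\longrightarrow\frac1\pi\arccos\frac{2\rho+\alpha^2}{1+\rho^2+\alpha^2}.$$
At $\alpha=0$, the arccosine equals $\pi/2-2\arctan\rho=\int_\rho^1\frac{2\,dt}{1+t^2}>1-\rho=2p$. We can thus fix $\alpha>0$ such that $\mathrm{dist}(H_1,H_2)\ge2p/\pi$ for all large $N$.

Let $V$ be the least integer with $V\ge N^{6/7}$ and $V\equiv N\pmod2$. Put
$$A=(V/\varepsilon_0)^{1/3},\qquad k=\Big\lfloor\frac{\alpha c_3N}{8A}\Big\rfloor .$$
Then $A$ has order $N^{2/7}$ and $k$ has order $N^{5/7}$. In particular, $4\le A\le N$ and $1\le k\le N/8$ for large $N$. Write $[X]$ for the point of $[-V,V]$ nearest to $X$, and define
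$$q(x,x',w)=\begin{cases}0&\text{if }W<-N/2,\\ Q_{[X],[X']}(\alpha W)&\text{if }|W|\le N/2,\\ 1&\text{if }W>N/2.\end{cases}$$

Raising one coordinate of $x$ or $x'$ raises $[X]$ or $[X']$ by $0$ or $2$. Hence $q$ is nondecreasing in $(x,x')$ by Corollary 6.4 (c). By part (b), raising one coordinate of $w$ within the middle range raises $\ln(q/(1-q))$ by at least $2\alpha c_3/A\ge16k/N$. Lemma 6.5 thus provides a random monotone concept $f$. In *experiment 1*, the target is $f$ and the noise is $P_1$. In *experiment 2*, the target is $f\circ\sigma$ and the noise is $P_2$.

*The experiments are indistinguishable.* Let $q^*(x,x',w)=Q_{X,X'}(\alpha W)$. Then $q=q^*$ unless $|X|>V$, $|X'|>V$, or $|W|>N/2$. By Hoeffding's bound, this exceptional event has probability
$$\nu\le6\exp(-N^{5/7}/2)$$
for large $N$. By Lemma 6.2, we have $\mathbb E|q-q^*|=O(N\nu)$, and $T_{P_1}q^*$ is $\sigma$-invariant.

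In a $P_1$-noisy example of $q$, the observed vector $u$ is uniform and the label is $+1$ with probability $T_{P_1}q(u)$. In a $P_2$-noisy example of $q\circ\sigma$, this probability is $T_{P_1}q(\sigma u)$. Since $T_{P_1}$ does not increase the $L^1$-norm, the two examples have statistical distance
$$\mathbb E\big|T_{P_1}q-(T_{P_1}q)\circ\sigma\big|\le2\,\mathbb E|q-q^*|=O(N\nu).$$
Adding noise does not increase the distance in Lemma 6.5 (b). Consequently, samples of size $m$ from the two experiments have statistical distance at most

$$8m^22^{-k}+O(mN\nu). \tag{4}$$

For a sufficiently small $c>0$ and $m\le2^{cn^{5/7}}$, this is $o(1)$.

*A learner would distinguish them.* By Lemma 6.5 (a) and Corollary 6.4 (a),
$$\mathbb E_f[\mathrm{dist}(f,H_1)]\le\nu+c_2\,\mathbb E\exp\big(-|X+\rho X'+\alpha W|/A\big).$$
The right-hand side is $o(1)$ by the central limit theorem, because $A=o(\sqrt N)$. By Markov's inequality, $\mathrm{dist}(f,H_1)=\mathrm{dist}(f\circ\sigma,H_2)$ is less than $p/\pi-p/4$ with probability $1-o(1)$.

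Suppose that a learner as in the theorem exists, and let $h$ be its hypothesis. In experiment 1, we have $\mathrm{dist}(h,H_1)<p/\pi$ with probability at least $2/3-o(1)$. In experiment 2, we have $\mathrm{dist}(h,H_2)<p/\pi$ with probability at least $2/3-o(1)$. These two conditions exclude each other, since $\mathrm{dist}(H_1,H_2)\ge2p/\pi$. The samples must therefore have statistical distance at least $1/3-o(1)$, which contradicts (4). □

Adding irrelevant variables turns Theorem 6.1 into a lower bound of $2^{\Omega(d^{5/7})}$ for monotone $d$-juntas.

## 7 Conclusion

A monotone concept is determined by the distribution of its noisy examples, even if every attribute has its own unknown noise rate. For juntas, it can be recovered within the same polynomial bounds as when the rates are given. In contrast, the $2^{\tilde O(\sqrt n)}$ bound for approximate learning depends on knowing the rates.

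Two questions remain. For constant noise bounds and small constant error, we have placed the blind sample complexity of monotone concepts between $2^{\Omega(n^{5/7})}$ and $2^{O(n)}$. We do not know whether a subexponential blind learner exists. It is also open whether the factor $n^{2d}$ in the running time of Theorem 5.2 can be replaced by a fixed polynomial in $n$.

## References

[1] J. Arpe. Learning Juntas in the Presence of Noise. Electronic Colloquium on Computational Complexity, Report No. 88, 2005.

[2] J. Arpe and R. Reischuk. Learning Juntas in the Presence of Noise. In Proc. TAMC 2006, LNCS 3959.

[3] H. Black. Nearly Optimal Bounds for Sample-Based Testing and Learning of $k$-Monotone Functions. In Proc. RANDOM 2024. arXiv:2310.12375.

[4] A. Blum, C. Burch, and J. Langford. On Learning Monotone Boolean Functions. In Proc. FOCS 1998.

[5] N. Bshouty, J. Jackson, and C. Tamon. Uniform-distribution attribute noise learnability. *Information and Computation*, 187(2):277–290, 2003.

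[6] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 43(4):747–770, 1996.

[7] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. List Learning with Attribute Noise. arXiv:2006.06850, 2020.

[8] E. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. arXiv:2006.14226, 2020.

[9] S. Goldman and R. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14(1):70–84, 1995.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] J. Jackson. Uniform-Distribution Learnability of Noisy Linear Threshold Functions with Restricted Focus of Attention. In Proc. COLT 2006.

[12] A. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan. The Power of Iterative Filtering for Supervised Learning with (Heavy) Contamination. arXiv:2505.20177, 2025.

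[13] A. Miyata, J. Tarui, and E. Tomita. Learning Boolean Functions in $\mathrm{AC}^0$ on Attribute and Classification Noise. In Proc. ALT 2004, LNAI 3244, 142–155.

[14] E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of $k$ relevant variables. *J. Comput. System Sci.*, 69(3):421–434, 2004.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.
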